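# A Hybrid Variance Reduced Scheme with Dimension-Free Pass Complexity for Long, Randomly Tilted, Non-Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the number of passes over the data needed to minimize a non-smooth convex finite sum to high accuracy grows polynomially with the dimension. We show that a small random linear term removes this growth when the sum is long. The objective consists of a $G$-Lipschitz average of $N$ convex functions on $\mathbb R^d$, a known convex term whose domain has diameter at most $R$, and a Gaussian linear term with standard deviation $\sigma$ per coordinate. We give a hybrid scheme that combines a variance reduced surrogate with the ellipsoid method and returns an $\epsilon$-solution with high probability. It makes $\widetilde O\big((N+d^{12}(1+G/\sigma))\log(GR/\epsilon)\big)$ component queries in expectation, without smoothness or strong convexity.

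If $d^{12}(1+G/\sigma)\le N^{1-\alpha}$ for a fixed $\alpha>0$ and $\epsilon\ge e^{-N}GR$, the expected number of passes is $O(1+\log(GR/\epsilon)/\log N)$. In particular, it is constant for any accuracy that is polynomial in $1/N$. We prove that the dependence on the accuracy is optimal for $\sigma\le G$, and that no dimension-free bound is possible for $\sigma\le G/(4Nd)$.

## 1 Introduction

This paper concerns problems of the form

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad \Phi_v(x):=F(x)+g(x)-\langle v,x\rangle,\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}
$$

The functions $f_i$ are convex and are accessed through their values and subgradients. The convex function $g$ and the vector $v$, which we call the *tilt*, are known. Least absolute deviations, quantile regression, support vector machines and logistic regression all have this form. We measure cost in *passes*, one pass being $N$ queries to individual components.

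For smooth and strongly convex problems with condition number $\kappa$, variance reduced methods such as SVRG [11], SAGA [5] and L-SVRG [13] need $O((1+\kappa/N)\log(1/\epsilon))$ passes. For long sums, this improves to order $\log(1/\epsilon)/\log N$ [6, 10]. Without smoothness the picture is much worse. In high dimension, the number of passes is polynomial in $1/\epsilon$ [21]. Cutting-plane methods [16] restore the logarithmic dependence on the accuracy, but use order $d\log(1/\epsilon)$ passes.

Sadeghi and Giselsson [18] proposed to reach high accuracy by combining a variance reduced method with a method that learns the local geometry, and to let a safeguard choose between them. For smooth components, they study almost sure convergence and report large gains in experiments, but give no rate. Their work raises the question of how few passes such a hybrid can use once the geometry is learned.

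For worst-case non-smooth problems, the answer is at least a power of $d$. We show that for long sums this obstruction is unstable under small tilts. Let $F$ be $G$-Lipschitz, let $\operatorname{dom}g$ have diameter at most $R$, and let $v\sim\mathcal N(0,\sigma^2I_d)$. We give a hybrid scheme whose expected number of queries is

$$
\widetilde O\Big(\big(N+d^{12}(1+G/\sigma)\big)\log\frac{GR}{\epsilon}\Big).
$$

Here $\widetilde O$ hides powers of the logarithms of $N$, $d$, $\log(GR/\epsilon)$ and the inverse failure probability. This has the form of the SAGA bound, with $d^{12}(1+G/\sigma)$ in place of the condition number. When that quantity is at most $N^{1-\alpha}$ and $\epsilon\ge e^{-N}GR$, the expected number of passes is

$$
O_\alpha\Big(1+\frac{\log(GR/\epsilon)}{\log N}\Big).
$$

For long sums, the tilt that this requires is much smaller than $G/\sqrt N$, the scale of the sampling error of an empirical gradient. Two lower bounds show that the dependence on $\epsilon$ is optimal, and that the critical size of $\sigma$ is $G/N$ up to powers of $d$ and logarithmic factors.

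The main new ingredient is a geometric estimate (Theorem 5.1). With high probability, a Lipschitz convex function is nearly affine on a *large dilation* of a sublevel set of a randomly tilted convex function, however elongated that set is. The scheme can therefore probe all components far outside the current sublevel set. A few such probes bound the nonlinearity of every component on the whole set, and the sum of these bounds is small. Importance sampling then reduces the problem to a few components.

Random linear perturbations were used by Drusvyatskiy and Lewis [8] to prove generic nondegeneracy. Our complexity measure is that of smoothed analysis [19], which Cortild and Cartis [4] recently applied to smooth optimization with random quadratic perturbations. Dong et al. [7] improve on cutting planes when each component depends on few coordinates. Reducing a long problem to a short one by sampling goes back to Clarkson [3] for linear programs, and to Portnoy and Koenker [17] for quantile regression under statistical assumptions. Our surrogate combines the control variate of SVRG [11, 22] with sensitivity sampling [14]. The proof of Theorem 5.1 uses exponential families in the spirit of the entropic barrier [1].

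Section 2 fixes notation. Section 3 states the assumptions and describes the basic method, and Section 4 presents the hybrid scheme. Upper bounds are given in Section 5 and lower bounds in Section 6. Section 7 concludes, and the proofs are in the appendices.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball and $\preceq$ for the semidefinite order. Logarithms are natural. The conjugate of $F$ is $F^*(w)=\sup_x\{\langle w,x\rangle-F(x)\}$. If $F$ is convex and $G$-Lipschitz, then $\operatorname{dom}F^*\subseteq G\mathbb B$.

We use the following standard facts.

1. If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\|e\|=1$, then $\mathbb P(|\langle e,\xi\rangle|<s)\le s\sqrt d$ and $\mathbb P(|\langle e,\xi\rangle|\ge s)\le2e^{-ds^2/2}$.
2. If $Y:\mathbb R^d\to\mathbb R^d$ is smooth and bounded with bounded derivative, and $v\sim\mathcal N(0,\sigma^2I_d)$, then $\mathbb E\operatorname{div}Y(v)=\sigma^{-2}\mathbb E\langle v,Y(v)\rangle$ (Stein's identity).
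3. The mean of $M$ independent variables with values in $[0,W]$ and expectation $D$ deviates from $D$ by more than $t$ with probability at most $2\exp(-Mt^2/(2WD+2Wt/3))$ (Bernstein's inequality).

## 3 Problem formulation and basic method

We study (1) under the following assumption.

**Assumption 3.1.**

(i) Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $F$ is $G$-Lipschitz on $\mathbb R^d$.

(ii) The function $g$ is closed and convex. Its domain has nonempty interior and diameter at most $R$.

A query $(i,x)$, for any $x\in\mathbb R^d$, returns $f_i(x)$ and a subgradient $f_i'(x)$. We let $F'(x)$ be the average of the $f_i'(x)$. Operations on the known function $g_v:=g-\langle v,\cdot\rangle$ are not counted. Define

$$
\Delta(x)=\Phi_v(x)-\min\Phi_v,\qquad S_v(\epsilon)=\{x:\Delta(x)\le\epsilon\}.
$$

An *$\epsilon$-solution* is a point of $S_v(\epsilon)$.

The scheme represents the local geometry by an ellipsoid. Put $\rho=2d^{3/2}$. We say that a point $y$ and an invertible matrix $P$ *bracket the level* $\epsilon$ if

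$$
y+\rho^{-1}P\mathbb B\subseteq S_v(4\epsilon)\qquad\text{and}\qquad S_v(\epsilon)\subseteq y+P\mathbb B. \tag{2}
$$

The level $GR$ can be bracketed without queries. Since $F$ varies by at most $GR$ on $\operatorname{dom}g$, the known convex body $\{g_v\le\min g_v+2GR\}$ lies between $S_v(GR)$ and $S_v(3GR)$. Its smallest enclosing ellipsoid satisfies (2) by John's theorem.

The *basic method* is the shallow-cut ellipsoid method, which is recalled in Appendix B. It turns a bracket into a bracket for a lower level, and it tolerates an inexact objective.

**Proposition 3.1.** *Let $\lambda\ge2$ and let $(y,P)$ bracket the level $\lambda\epsilon$. Let $\psi$ be a closed convex function with the same domain as $g$ such that*

$$
|\psi(x)-\Phi_v(x)|\le\tfrac18\big(\Delta(x)+\epsilon\big)\qquad\text{for all }x\in(y+P\mathbb B)\cap\operatorname{dom}g. \tag{3}
$$

*Then the basic method applied to $\psi$ returns a bracket for the level $\epsilon$. Whether or not these hypotheses hold, it evaluates $\psi$ and a subgradient at no more than $O(d^3\log(d\lambda))$ points.*

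With $\psi=\Phi_v$, each evaluation costs a pass. The purpose of the acceleration step is to supply a much cheaper $\psi$.

## 4 Hybrid acceleration scheme

For a current point $y$, define the nonnegative convex functions

$$
D_i(x)=f_i(x)-f_i(y)-\langle f_i'(y),x-y\rangle,\qquad D=\frac1N\sum_{i=1}^ND_i .
$$

**Algorithm 1** (Hybrid acceleration scheme)

*Input:* the number $GR$, an accuracy $\epsilon\in(0,GR]$, a failure probability $\delta\in(0,1)$ and a factor $\lambda\ge2$. Set

$$
K=\Big\lceil\frac{\log(4GR/\epsilon)}{\log\lambda}\Big\rceil,\qquad \ell=\log\frac{2Nd\lambda K}{\delta},\qquad J=\Big\lceil\frac{2\ell}{\log\lambda}\Big\rceil,\qquad \epsilon_k=GR\lambda^{-k}.
$$

Let $(y,P)$ bracket the level $\epsilon_0$. For $k=0,\dots,K-1$, do the following.

1. Draw independent uniform unit vectors $\xi_1,\dots,\xi_J$, and put $z_j=2\lambda\sqrt d\,P\xi_j$. Query every component at $y$ and at all points $y\pm z_j$.

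2. Set
$$
w_i=\sum_{j=1}^J\big(f_i(y+z_j)+f_i(y-z_j)-2f_i(y)\big),\qquad W=\frac1N\sum_{i=1}^Nw_i,\qquad M=\Big\lceil 2^{18}d^{5/2}\lambda^2\ell\,\frac W{\epsilon_k}\Big\rceil .
$$

3. If $M<N$, draw $i_1,\dots,i_M$ independently with probabilities $w_i/(NW)$ and set
$$
\widehat D=\frac1M\sum_{j=1}^M\frac W{w_{i_j}}D_{i_j},\qquad \psi(x)=F(y)+\langle F'(y),x-y\rangle+\widehat D(x)+g_v(x),
$$
with $\widehat D=0$ if $W=0$. If $M\ge N$, set $\psi=\Phi_v$.

4. Replace $(y,P)$ by the output of the basic method for $\psi$ and the level $\epsilon_{k+1}$.

*Output:* $y$.

**Description of the algorithm.** Step 1 probes the components well outside the current ellipsoid. The weight $w_i$ serves as an upper bound for $D_i$ on the whole ellipsoid, and so plays the role of a smoothness constant. A subgradient of $\psi-g_v$ is the SVRG estimator with snapshot $y$, a fixed mini-batch and importance sampling. An evaluation of $\psi$ costs at most $\min\{M,N\}$ queries.

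**Safeguard condition and merit function.** The ratio $W/\epsilon_k$ acts as a merit function, and it determines a sample size that is large enough. The safeguard $M<N$ accepts the surrogate only if it is cheaper than the full sum. As a result, the scheme is correct for every tilt, and the randomness of the tilt affects only the cost. The scheme does not use $\sigma$.

## 5 Convergence results

We first state that the surrogate is accurate, and then bound its size. The proofs are in Appendix A.

**Proposition 5.1.** *Let Assumption 3.1 hold, and suppose that $(y,P)$ brackets the level $\epsilon_k$ at the start of iteration $k$. Then, with conditional probability at least $1-2e^{-\ell}$, the function $\psi$ satisfies (3) with $\epsilon=\epsilon_{k+1}$.*

**Notation.** For $\epsilon>0$ and $\Lambda\ge1$, the nonlinearity of $F$ on a $\Lambda$-fold dilation of $S_v(\epsilon)$ is measured by

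$$
\omega_v(\epsilon,\Lambda)=\sup\big\{F(y+z)+F(y-z)-2F(y)\;:\;y\in S_v(\epsilon),\ z\in\Lambda\big(S_v(\epsilon)-S_v(\epsilon)\big)\big\}.
$$

For a fixed tilt, the ratio $\omega_v/\epsilon$ can be arbitrarily large, because $F$ may be flat on the sublevel set and steep just outside it. The next theorem shows that this is rare.

**Theorem 5.1.** *Let $F$ be convex and $G$-Lipschitz on $\mathbb R^d$. Let $\Phi$ be any closed convex function whose domain is bounded and has nonempty interior, and let $S_v(\epsilon)$ be the set of $\epsilon$-minimizers of $\Phi_v=\Phi-\langle v,\cdot\rangle$. If $v\sim\mathcal N(0,\sigma^2I_d)$, then for all $\epsilon,t>0$ and $\Lambda\ge1$,*

$$
\mathbb P\big(\omega_v(\epsilon,\Lambda)>t\epsilon\big)\le10^5\,d^{5/2}\,\frac{\Lambda^2G}{\sigma t}.
$$

**Remark 5.1.** The bound depends neither on $\epsilon$ nor on the shape of $S_v(\epsilon)$. It is attained up to a constant for $d=1$. Take $F(x)=G|x|$, take $\Phi(x)=x^2/2$ on a long interval, and let $t=G\Lambda/\sqrt\epsilon$ with $\epsilon$ small. Then $\omega_v>t\epsilon$ whenever $|v|\le\Lambda\sqrt\epsilon$.

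The following is the main result.

**Theorem 5.2.** *Let Assumption 3.1 hold. For every $v$, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\delta$. If $v\sim\mathcal N(0,\sigma^2I_d)$, its expected number of queries is*

$$
O\Big(K\Big[\frac{N\ell}{\log\lambda}+d^{12}\lambda^4\ell^4\Big(1+\frac G\sigma\Big)\Big]\Big), \tag{4}
$$

*with an absolute implied constant.*

The choice $\lambda=2$ gives the first bound in the introduction. A larger $\lambda$ removes the logarithmic overhead.

**Corollary 5.1.** *In the setting of Theorem 5.2, fix $\alpha\in(0,1)$ and suppose that*

$$
d^{12}(1+G/\sigma)\le N^{1-\alpha}\qquad\text{and}\qquad e^{-N}GR\le\epsilon\le GR.
$$

*With $\lambda=\max\{2,N^{\alpha/5}\}$ and $\delta=1/(10N)$, the expected number of passes is $O_\alpha(1+\log(GR/\epsilon)/\log N)$.*

Indeed, these choices give $K=O_\alpha(1+\log(GR/\epsilon)/\log N)$ and $\ell=O_\alpha(\log N)$. Both terms in the bracket in (4) are then $O_\alpha(N)$.

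**Remark 5.2.** Suppose that each component is perturbed by its own independent linear term with law $\mathcal N(0,s^2I_d)$, where $s\le G$. The total tilt then has $\sigma=s/\sqrt N$, and the corollary applies once $s\ge2Gd^{12}N^{\alpha-1/2}$.

## 6 Lower bounds

The bounds in this section hold for all randomized algorithms, even if they know $v$. The first shows that the dependence on the accuracy in Corollary 5.1 cannot be improved.

**Theorem 6.1.** *Let $d\ge1$, $N\ge2$ and $e^{-N}\le\epsilon\le1$. There is a distribution over problems satisfying Assumption 3.1 with $G=2$ and $R=3$ that has the following property. For every $v$ with $|v_1|\le1/2$, an algorithm that makes fewer than*

$$
N\Big\lfloor\frac{\log(1/\epsilon)}{68\log N}\Big\rfloor
$$

*queries finds an $\epsilon$-solution with probability at most $1/10$.*

The second shows that the tilt cannot be much smaller than $G/N$. It adapts the chain construction of Nemirovski [15], as used for a maximum of losses by Carmon et al. [2]. We include it only to locate the threshold.

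**Proposition 6.1.** *There is an absolute constant $c>0$ such that the following holds for $N\ge2$ and $q=\lfloor c(d/\log(Nd))^{1/3}\rfloor$. There is a distribution over problems satisfying Assumption 3.1 with $G=R=2$ such that, whenever $\|v\|$ and $\epsilon$ are at most $1/(N\sqrt d)$, an algorithm that makes fewer than $Nq/80$ queries finds an $\epsilon$-solution with probability at most $1/10$.*

A Gaussian tilt meets the condition of Theorem 6.1 with probability at least $0.19$ if $\sigma\le G$. It meets the condition of Proposition 6.1 with probability at least $3/4$ if $\sigma\le G/(4Nd)$. In these ranges, the two results bound from below, up to constants, the expected cost of any algorithm that succeeds with probability $9/10$ on every problem.

Thus, for $N\ge d^{12}$ and accuracy polynomial in $1/N$, polylogarithmically many passes suffice when $\sigma\ge d^{12}G/N$. Order $(d/\log(Nd))^{1/3}$ passes can be necessary when $\sigma\le G/(4Nd)$.

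## 7 Conclusion

We have shown that long, randomly tilted, Lipschitz convex finite sums can be minimized in a number of passes that does not depend on the dimension. The dependence on the accuracy is optimal, and the required size of the tilt is optimal up to powers of the dimension and logarithms.

The guarantee is for the tilted problem, and it uses queries outside $\operatorname{dom}g$. The exponent $12$ has not been optimized, and it makes the result a statement about complexity rather than a practical method. Finding the best exponent remains open.

## Appendix A

### A.1 Proof of Proposition 5.1

We use coordinates in which $y=0$ and $P=I_d$.

*The weights are upper bounds.* Fix $i$, and suppose that $m=\max_{2\mathbb B}D_i$ is positive and attained at $x_0$. The open convex set $\{D_i<m\}$ contains $0$ but not $x_0$. By separation, there is a unit vector $e$ such that $D_i(x)\ge m$ whenever $\langle e,x\rangle\ge2$.

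Since $D_i\ge0$, it follows that $D_i(z_j)+D_i(-z_j)\ge m$ unless $|\langle e,\xi_j\rangle|<1/(\lambda\sqrt d)$. The latter event has probability at most $1/\lambda$. Moreover, $w_i=\sum_j(D_i(z_j)+D_i(-z_j))$. Hence, except with probability $N\lambda^{-J}\le Ne^{-2\ell}\le e^{-\ell}$,

$$
0\le D_i\le w_i\quad\text{on }2\mathbb B\qquad\text{for all }i. \tag{5}
$$

Condition on weights that satisfy (5). If $M\ge N$ or $W=0$, then $\psi=\Phi_v$ on $\mathbb B$ and we are done. Assume therefore that $0<M<N$, which implies $W\le N\epsilon_k$.

*The sample is accurate.* By (5), each function $WD_{i_j}/w_{i_j}$ is convex, takes values in $[0,W]$ on $2\mathbb B$, and has expectation $D$ there. In particular, $D$ and $\widehat D$ are $W$-Lipschitz on $\mathbb B$. Put

$$
b=4\rho\epsilon_k,\qquad \eta=\frac1{64\rho\lambda},\qquad r=\frac1{96\lambda N},
$$

so that $Wr\le\eta b/6$. For a fixed $x\in\mathbb B$, Bernstein's inequality gives

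$$
\mathbb P\Big(|\widehat D(x)-D(x)|>\frac\eta2\big(D(x)+b\big)\Big)\le2\exp\Big(-\frac{M\eta^2b}{12W}\Big)\le2e^{-10d\ell}.
$$

The ball $\mathbb B$ has an $r$-net with at most $(3/r)^d\le e^{5d\ell}$ points. Except with probability $2e^{-5d\ell}\le e^{-\ell}$, the deviation is at most $\frac\eta2(D+b)$ on the entire net. The Lipschitz property then gives

$$
|\widehat D-D|\le\frac\eta2(D+b)+3Wr\le\eta(D+b)\qquad\text{on }\mathbb B. \tag{6}
$$

*Comparison with the objective.* By (2), the point $y=0$ is interior to $\operatorname{dom}g$. Choose $s\in\partial g_v(0)$, and let $p=F'(0)+s\in\partial\Phi_v(0)$. For $x\in\rho^{-1}\mathbb B$,

$$
\langle p,x\rangle\le\Phi_v(x)-\Phi_v(0)\le4\epsilon_k.
$$

Hence $|\langle p,x\rangle|\le b$ on $\mathbb B$. By convexity of $g_v$, for $x\in\mathbb B\cap\operatorname{dom}g$,

$$
D(x)\le\Phi_v(x)-\Phi_v(0)-\langle p,x\rangle\le\Delta(x)+b.
$$

Finally, $\psi-\Phi_v=\widehat D-D$ on $\operatorname{dom}g$. So (6) gives $|\psi-\Phi_v|\le\eta(\Delta+2b)\le(\Delta+\epsilon_{k+1})/8$. ∎

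### A.2 Lemma for the proof of Theorem 5.1

The following is a variant of the standard inclusion of a convex body in a multiple of its inertia ellipsoid [12].

**Lemma A.1.** *Let $U:\mathbb R^d\to[0,\infty]$ be closed and convex with nonempty bounded domain. Let $\pi$ be the probability measure with density proportional to $e^{-U}$ with respect to Lebesgue measure on the affine hull of that domain. Let $\bar u$ and $\Sigma$ be its mean and covariance. If $U(u)\le d$, then*

$$
(u-\bar u)(u-\bar u)^T\preceq36d^2\,\Sigma .
$$

*Proof.* Let $X\sim\pi$, $s=1/(d+1)$ and $X'=(1-s)X+su$. Convexity and $U\ge0$ give $U(X')\le U(X)+sd$. By a change of variables, the law of $X'$ is therefore at most $(1-s)^{-d}e^{sd}\pi\le e^2\pi$. For every vector $a$,

$$
s^2\langle a,u-\bar u\rangle^2=\big(\mathbb E\langle a,X'-\bar u\rangle\big)^2\le\mathbb E\langle a,X'-\bar u\rangle^2\le e^2a^T\Sigma a.
$$

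The claim follows from $e^2(d+1)^2\le36d^2$. ∎

### A.3 Proof of Theorem 5.1

Put $\tau=t\epsilon/2$. We use two families of probability measures.

- For each $v$, let $\bar x(v)$ and $\Sigma(v)$ be the mean and covariance of the density in $x$ proportional to $\exp(-d\,\Phi_v(x)/\epsilon)$.
- For each $x$, let $\bar w(x)$ and $\Gamma(x)$ be the mean and covariance of the density in $w$ proportional to $\exp\big(d(\langle w,x\rangle-F^*(w))/\tau\big)$, taken on the affine hull of $\operatorname{dom}F^*$.

*An integration by parts.* Both families have bounded support. Differentiation under the integral sign shows that $\bar x$ and $\bar w$ are smooth, with bounded Jacobians $(d/\epsilon)\Sigma$ and $(d/\tau)\Gamma$. The vector field $Y(v)=\bar w(\bar x(v))$ thus satisfies $\|Y\|\le G$ and

$$
\operatorname{div}Y(v)=\frac{d^2}{\epsilon\tau}\,T(v),\qquad T(v):=\operatorname{tr}\big(\Gamma(\bar x(v))\,\Sigma(v)\big)\ge0.
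$$

Stein's identity and $\mathbb E\|v\|\le\sigma\sqrt d$ give

$$
\mathbb E\,T(v)\le\frac{\epsilon\tau}{d^2}\cdot\frac{G\sqrt d}{\sigma}. \tag{7}
$$

*Small $T$ implies small nonlinearity.* Fix $v$, and write $\bar x=\bar x(v)$, $\bar w=\bar w(\bar x)$ and $\Gamma=\Gamma(\bar x)$. Choose $w_0\in\partial F(\bar x)$ and define

$$
V(w)=F^*(w)+F(\bar x)-\langle w,\bar x\rangle .
$$

This function is convex and nonnegative, and $V(w_0)=0$. Apply Lemma A.1 to $d(\Phi_v-\min\Phi_v)/\epsilon$ and to $dV/\tau$. For $x\in S_v(\epsilon)$ and $V(w)\le\tau$, we obtain

$$
\langle x-\bar x,w-\bar w\rangle^2=\operatorname{tr}\big[(x-\bar x)(x-\bar x)^T(w-\bar w)(w-\bar w)^T\big]\le(36d^2)^2\,T(v).
$$

Let $y$ and $z$ be as in the definition of $\omega_v$, and let $u$ be one of the vectors $y-\bar x$ and $y\pm z-\bar x$. Then $u$ is a linear combination of vectors $x-\bar x$ with $x\in S_v(\epsilon)$, and the absolute values of the coefficients sum to at most $3\Lambda$. Writing $w-w_0=(w-\bar w)-(w_0-\bar w)$, we get

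$$
|\langle u,w-w_0\rangle|\le216\,\Lambda d^2\sqrt{T(v)}\qquad\text{whenever }V(w)\le\tau. \tag{8}
$$

Suppose that the right-hand side of (8) is at most $\tau$. Since $F=F^{**}$,

$$
F(\bar x+u)-F(\bar x)-\langle w_0,u\rangle=\sup_w\big\{\langle u,w-w_0\rangle-V(w)\big\}. \tag{9}
$$

If $V(w)\le\tau$, the term in braces is at most $\tau$ by (8). If $\tau<V(w)<\infty$, the point $w'=w_0+\frac{\tau}{V(w)}(w-w_0)$ satisfies $V(w')\le\tau$. Applying (8) to $w'$ gives $\langle u,w-w_0\rangle\le V(w)$, so the term in braces is at most zero.

The left-hand side of (9) therefore lies in $[0,\tau]$ for each of the three choices of $u$. Affine terms cancel in a second difference, so $\omega_v(\epsilon,\Lambda)\le2\tau=t\epsilon$.

*Conclusion.* By Markov's inequality and (7),

$$
\mathbb P(\omega_v>t\epsilon)\le\frac{216^2\Lambda^2d^4\,\mathbb E\,T}{\tau^2}\le2\cdot216^2\,d^{5/2}\,\frac{\Lambda^2G}{\sigma t},
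$$

and $2\cdot216^2<10^5$. ∎

### A.4 Proof of Theorem 5.2

Fix $v$, and let $\mathcal E$ be the event that $(y,P)$ brackets the level $\epsilon_k$ after $k$ iterations for all $k\le K$. Propositions 3.1 and 5.1 and induction give

$$
\mathbb P(\mathcal E^c)\le2Ke^{-\ell}\le\delta/N.
$$

On $\mathcal E$, the output lies in $S_v(4\epsilon_K)\subseteq S_v(\epsilon)$. This proves the first claim.

Now let $v$ be Gaussian. By Proposition 3.1, iteration $k$ makes at most

$$
(2J+1)N+O(d^3\ell)\min\{M,N\} \tag{10}
$$

queries, where $J\le3\ell/\log\lambda$. It remains to bound $\mathbb E\min\{M,N\}$.

On $\mathcal E$, the points $y$ and $y\pm\rho^{-1}P\xi_j$ belong to $S:=S_v(4\epsilon_k)$. Hence $z_j\in\lambda\sqrt d\,\rho\,(S-S)=2\lambda d^2(S-S)$, and so

$$
W\le J\,\omega_v(4\epsilon_k,2\lambda d^2).
$$

Thus $M\le1+X$ on $\mathcal E$, where

$$
X=2^{18}d^{5/2}\lambda^2\ell J\,\frac{\omega_v(4\epsilon_k,2\lambda d^2)}{\epsilon_k}
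$$

depends only on $v$. Theorem 5.1 with $\Phi=F+g$ gives $\mathbb P(X>s)\le A/s$ for all $s>0$, with $A=O(d^9\lambda^4\ell^2G/\sigma)$. Consequently,

$$
\mathbb E\min\{M,N\}\le N\,\mathbb P(\mathcal E^c)+1+\int_0^N\min\{1,A/s\}\,ds\le3+A\log N.
$$

Insert this into (10), use $\log N\le\ell$, and sum over $k$ to obtain (4). ∎

### A.5 Proof of Theorem 6.1

It suffices to treat $d=1$ with $g$ the indicator of $[-1,1]$. For larger $d$, let the components depend only on the first coordinate, and multiply the domain by a ball of radius $1/2$.

*The problems.* Let $\phi$ be the continuously differentiable function that vanishes outside $[0,1]$ and has second derivative $1,-1,-1,1$ on the four quarters of that interval. Then $|\phi'|\le1/4$, and $\phi'\ge1/8$ on $[1/8,3/8]$.

Put $n=N+2$ and $\beta=1/(8n)$. Consider the intervals $I=(a_I,a_I+2^{-j})$ with $0\le j<n$ and $a_I\in2^{-j-2}\mathbb Z$. For each $j$, every point lies in at most four of them, and its relative position in one of them is in $[1/8,3/8]$. With independent $c_{i,I}$ uniform on $[-1,1]$, set

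$$
f_i(x)=\frac{x^2}2+\beta\sum_Ic_{i,I}|I|^2\phi\Big(\frac{x-a_I}{|I|}\Big)\qquad\text{on }[-1,1].
$$

Extend $f_i$ outside this interval by its tangent lines. We may then assume that all queries lie in $[-1,1]$.

On $[-1,1]$, we have $1/2\le f_i''\le3/2$ almost everywhere and $|f_i'(x)-x|\le1/4$. Assumption 3.1 therefore holds. The minimizer $x^\star$ satisfies $F'(x^\star)=v$, and $\Delta(x)\ge|x-x^\star|^2/4$.

*One query.* Put $\theta=N^{-17}$ and $m=\lfloor\log(1/\epsilon)/(68\log N)\rfloor$. We may assume $m\ge1$. Then

$$
m\le N,\qquad \theta^m\ge\epsilon^{1/4}\ge2^{2-n},\qquad \theta^{2m}>4\epsilon.
$$

Fix the randomness of the algorithm. Let $y_1,y_2,\dots$ be its query points followed by its output, at most $mN$ points in all. Let $Q_i^t$ be the set of points at which $f_i$ was queried before time $t$. Define the $1$-Lipschitz function

$$
r_t(y)=\min\Big\{1,\ \max_i\operatorname{dist}(y,Q_i^t)\Big\},
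$$

where the distance to the empty set is infinite.

Suppose that $r:=r_t(y_t)\ge2^{1-n}$. By a fixed rule, select an index $i$ that attains the maximum and an interval $I$ with $r/2<|I|\le r$ in which $y_t$ has relative position in $[1/8,3/8]$. No earlier query to $f_i$ lies in $I$. So neither the history nor the selection changes when $c_{i,I}$ is varied.

Given the other coefficients, $F'(y_t)$ is an affine function of $c_{i,I}$ with slope at least $\beta r/(16N)$. Since $|F'(y_t)-v|\le\frac32|y_t-x^\star|$, it follows that

$$
\mathbb P\big(r_t(y_t)\ge2^{1-n}\ \text{ and }\ |y_t-x^\star|\le2\theta\,r_t(y_t)\big)\le48N\theta/\beta .
$$

The union of these events over $t\le mN$ has probability at most $768N^4\theta<1/10$.

*Induction.* Suppose that none of these events occurs. Then

$$
r_t(x^\star)\ge2^{2-n}\quad\Longrightarrow\quad|y_t-x^\star|\ge\theta\,r_t(x^\star). \tag{11}
$$

Indeed, if $r_t(y_t)<2^{1-n}$, the Lipschitz property gives $|y_t-x^\star|\ge r_t(x^\star)/2$. Otherwise, $|y_t-x^\star|>2\theta(r_t(x^\star)-|y_t-x^\star|)$.

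Divide time into blocks of length $N$. At any time $t$, some component has not yet been queried in the current block. If all points in the first $j-1$ blocks are at distance at least $\theta^{j-1}$ from $x^\star$, then $r_t(x^\star)\ge\theta^{j-1}$ throughout block $j$. By (11), all points in the first $j$ blocks are then at distance at least $\theta^j$. Hence the output satisfies $\Delta\ge\theta^{2m}/4>\epsilon$. ∎

### A.6 Proof of Proposition 6.1

*The problems.* Assume $q\ge1$, and put $h=q^{-1/2}$ and $\gamma=h/(4q)$. For small $c$, we have $q\le d/2$ and $\gamma\ge4/\sqrt d$. Let $u_1,\dots,u_q$ be a uniformly random orthonormal system, and let $\iota_0,\dots,\iota_{q-1}$ be independent uniform indices in $\{1,\dots,N\}$. Define

$$
a_0(x)=h-\langle u_1,x\rangle,\qquad a_j(x)=\langle u_j-u_{j+1},x\rangle-2\gamma\quad(1\le j<q),
$$

$$
f_i(x)=\max\Big\{0,\ 2(\|x\|-1),\ \max_{j:\,\iota_j=i}a_j(x)\Big\}.
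$$

Let $g$ be the indicator of $\mathbb B$. The oracle returns the subgradient of least norm.

The unit vector $h\sum_ju_j$ has $F=0$. If $x\in\mathbb B$ and $\langle u_q,x\rangle\le\gamma$, then $\sum_ja_j(x)\ge h/2$. Some $a_j(x)$ is then at least $2\gamma$, and so

$$
\Delta(x)\ge2\gamma/N-2\|v\|>\epsilon.
$$

*A simulated oracle.* The simulation keeps a state $j$, initially $0$. A query to component $\iota_j$ increases the state by one. Every query is answered using only the pieces $a_l$ with $l$ below the updated state. In state $j$, the history thus depends on the vectors only through $u_1,\dots,u_j$.

For a point $x\ne0$ chosen in state $j$ and for $l>j$, the event $|\langle u_l,x\rangle|\ge\gamma\|x\|$ has probability at most $2e^{-d\gamma^2/4}$. For small $c$, the union of these events over all queries, the output and all such $l$ has probability at most $2Nq^2e^{-d\gamma^2/4}\le1/20$.

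Outside this union, every query $x$ made in state $j$ satisfies $a_l(x)<\max\{0,2(\|x\|-1)\}$ for all $l>j$. The simulated and true answers then agree. Moreover, the output is not an $\epsilon$-solution unless state $q$ has been reached.

When state $j$ is entered, $\iota_j$ is independent of the history, and the answers do not depend on it until that component is queried. So the state is left within $N/40$ queries with probability at most $1/40$. To reach state $q$ with fewer than $Nq/80$ queries, at least half of the $q$ states must be left this quickly. By Markov's inequality, this has probability at most $1/20$. ∎

## Appendix B

### B.1 The basic method

We use the shallow-cut lemma [9, 16, 20]. Let $E'=y'+P'\mathbb B$, and let $H$ be a closed half-space whose boundary meets $y'+(2d)^{-1}P'\mathbb B$. Then one can compute an ellipsoid that contains $E'\cap H$ and has volume at most $e^{-c_0/d}\operatorname{vol}E'$, where $c_0>0$ is an absolute constant. We call this a *cut*.

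The basic method receives $\psi$, the ellipsoid $E=y+P\mathbb B$, the level $\epsilon$ and the factor $\lambda$. It has two stages. Each starts from $E$ and makes at most $n=\lceil c_0^{-1}d^2\log(8\lambda\rho)\rceil+1$ cuts.

1. If the current center is outside $E\cap\operatorname{int}\operatorname{dom}g$, cut through it with a half-space that contains $E\cap\operatorname{dom}g$. Otherwise, evaluate $\psi$ there and cut with a subgradient, ending the stage if that subgradient is zero. Let $m$ be the least value seen.

2. Let $C=\{x\in E:\psi(x)\le m+2\epsilon\}$. For the current ellipsoid $y'+P'\mathbb B$, test the $2d$ points $y'\pm P'e_j/(2d)$, where the $e_j$ are the coordinate vectors. If all of them lie in $C\cap\operatorname{int}\operatorname{dom}g$, return $(y',P')$. Otherwise, cut through a failing point with a half-space that contains $C$.

If the first stage sees no value, or the second exhausts its cuts, the method returns its input. The number of evaluations is $O(dn)=O(d^3\log(d\lambda))$.

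### B.2 Proof of Proposition 3.1

Subtract a constant from $\Phi_v$ and $\psi$ so that $\min\Phi_v=0$. On $E\cap\operatorname{dom}g$, condition (3) reads

$$
\tfrac78\Delta-\tfrac\epsilon8\le\psi\le\tfrac98\Delta+\tfrac\epsilon8. \tag{12}
$$

Since $S_v(\epsilon)\subseteq E$, this gives $|\min_E\psi|\le\epsilon/8$.

By convexity, $S_v(\epsilon/2)$ contains a copy of $S_v(4\lambda\epsilon)$ shrunk towards a minimizer by the factor $8\lambda$. The bracket therefore gives

$$
\operatorname{vol}S_v(\epsilon/2)\ge(8\lambda\rho)^{-d}\operatorname{vol}E,
$$

which exceeds the volume left after $n$ cuts. So the first stage either finds a zero subgradient or removes a point of $S_v(\epsilon/2)$ by a subgradient cut. In both cases, (12) gives $-\epsilon/8\le m\le11\epsilon/16$. A second application of (12) gives

$$
S_v(\epsilon)\subseteq C\subseteq S_v(4\epsilon).
$$

Every ellipsoid in the second stage contains $C$. By the same volume comparison, this stage stops before it exhausts its cuts. The convex hull of the final $2d$ test points lies in $C$ and contains $y'+\rho^{-1}P'\mathbb B$. Hence $(y',P')$ satisfies (2). ∎
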